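\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Bounding the aliasing bias from the data: confidence regions for
spectra and cross-spectra under a monotone tail assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The usual confidence intervals for spectra and cross-spectra of a uniformly
sampled continuous time process ignore the aliasing bias. This is justified only
if sampling is fast enough in relation to an unknown rate of spectral decay. We
ask whether the samples themselves can bound the bias. Suppose that the spectra
are continuous, and that each auto-spectrum is non-increasing beyond a known
frequency not exceeding half the Nyquist frequency. It is shown that, below the
known frequency, the bias of an auto-spectrum is at most the Nyquist value of the
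folded spectrum minus twice its positive variation over the rest of the band. The
bias of a cross-spectrum is at most the geometric mean of two such bounds. Both
bounds are sharp under explicit side conditions. Given bounds on size, smoothness
and fourth cumulants, they lead to confidence regions that have finite sample
coverage and involve no decay exponent. For non-degenerate Gaussian processes with
power law tails, we determine the smallest order of expected size and attain it. A
pilot sample of negligible size selects a sampling rate at which the size is
$O_P(n^{-pq/(p+q+2pq)})$, where the smoothness $q$ is known and the decay exponent
$p$ is not. Finally, we consider Gaussian superpositions of Ornstein-Uhlenbeck
processes with variance at most $\sigma^2$ and decay rates bounded away from zero.
Here a fixed sampling rate $\rho$ identifies the spectrum, but the minimax
absolute error at a frequency in the Nyquist band is asymptotic to
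$\sigma^2/(4\pi\rho\log\log n)$. A single confidence interval has this order of
length in the worst case, and length $O(n^{-1/2})$ at every finite superposition.

{\it Keywords:} Aliasing, cross-spectrum, shrinking asymptotics, partial
identification, shape restriction, adaptive confidence interval.

\section{Introduction}
Uniform sampling of a continuous time stationary process folds its power spectral
density (spectrum) onto a bounded band. Unless the process is bandlimited, the
smoothed periodogram inherits a bias from the frequencies outside this band.
Srivastava and Sengupta (2010a) showed that the estimator is nevertheless
consistent if the sampling rate $\rho$ grows suitably with the sample size $n$.
Srivastava and Sengupta (2010b) found its limiting distribution for vector
processes, and derived confidence intervals for spectra and cross-spectra. They
assume smoothness of order $q$ and spectral decay of order $|\omega|^{-p}$, and
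take $\rho$ so large that the aliasing bias, of order $\rho^{-p}$, is negligible
beside the standard error. The length of their intervals can then come close to
$n^{-pq/(p+q+2pq)}$.

The exponent $p$ describes frequencies that the samples do not resolve. A user of
these intervals therefore has no evident way of checking that sampling was fast
enough. Can a uniformly sampled record bound its own aliasing bias, when nothing
is assumed about the rate of decay? A familiar informal check is to see whether
the estimated spectrum has become small near the Nyquist frequency (Press et al.,
1992, Section 12.1). Without some assumption this check proves nothing, since a
peak may lie anywhere beyond the band. We show that monotonicity of the tails of
the auto-spectra is enough. We find the exact bound that it implies, and turn the
bound into confidence regions of optimal order of size.

The closest earlier work models the tail. Kirchner (2005) and Yang and Zhu (2015)
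correct for aliasing by means of a fitted power law. Brockwell et al.\ (2013)
describe the folded spectrum at high sampling rates when the tail is regularly
varying. Kartsioukas et al.\ (2023) obtain rates for lag window estimators, which
are minimax when the sampling grid is fine enough. Nason et al.\ (2017) give a
Bayesian method for deciding whether to sample faster. We are not aware of an
earlier description of the range of the aliasing bias under a monotone tail
assumption, or of confidence regions that adapt to it.

Several of our tools come from other settings. Confidence intervals generally
cannot adapt to unknown smoothness (Low, 1997), but can do so under shape
restrictions (D\"umbgen, 2003; Cai et al., 2013). In the present problem the
restriction is placed far from the frequency of interest, and controls the failure
of identification. Widening an interval by the estimated extent of such a failure
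is standard in econometrics (Imbens and Manski, 2004). The use of one-sided bounds
for measures of roughness goes back to Donoho (1988).

Let ${\bf X}=(X_1,\ldots,X_r)$ be a real, zero mean, mean square continuous
stationary process, with covariances
$$C_{ab}(\tau)=E[X_a(t+\tau)X_b(t)]=\int_{-\infty}^\infty
e^{i\tau\omega}\phi_{ab}(\omega)\,d\omega$$
and spectral density matrix $\Phi=(\phi_{ab})$. We observe ${\bf X}(t/\rho)$ for
$t=1,\ldots,n$. Write $\Omega=\pi\rho$ for the Nyquist frequency and $T=n/\rho$
for the duration of the record. The {\it fold} of a function $u$ is
$\sum_{l\in\mathbb Z}u(\omega+2l\Omega)$. Let $F=(F_{ab})$ be the fold of $\Phi$,
and put $f_a=F_{aa}$. The covariances of the sampled process determine $F$ and are
determined by it. The {\it aliasing bias} is the matrix $A=F-\Phi$. We use the
estimator of Srivastava and Sengupta (2010b),
\begin{equation}\label{est}
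\widehat\phi_{ab}(\omega)=\frac1{2\pi n\rho}\sum_{s=1}^n\sum_{t=1}^n
K\!\left(\frac{h(s-t)}\rho\right)X_a\!\left(\frac s\rho\right)
X_b\!\left(\frac t\rho\right)e^{-i(s-t)\omega/\rho},\qquad|\omega|\le\Omega,
\end{equation}
where $K$ is a kernel and $h$ is the bandwidth in units of frequency ($\rho_nb_n$
in their notation).

Section~2 gives the range of the aliasing bias, and Section~3 the confidence
regions. Section~4 contains a matching lower bound and a rule for choosing the
sampling rate. In Section~5 we examine how much more is gained from a much
stronger shape restriction. Proofs are collected in the appendix.

\section{Range of the aliasing bias}
{\sc Assumption 1.} The matrix $\Phi$ is continuous, and there is a known
$\omega_0>0$ such that every $\phi_{aa}$ is non-increasing on $[\omega_0,\infty)$.

\bigskip
No shape is prescribed for the cross-spectra, or for the auto-spectra below
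$\omega_0$. Rational and Mat\'ern spectra satisfy the assumption for a suitable
$\omega_0$. In Sections 2--4, the frequency of interest $\lambda$ is fixed, and
$$|\lambda|<\omega_0,\qquad \rho\ge\rho_0=2\omega_0/\pi,\quad
\mbox{so that }\Omega\ge2\omega_0 .$$

Let $V_a$ be the positive variation of $f_a$ on $[\omega_0,\Omega]$, that is, the
supremum of $\sum_j\{f_a(y_j)-f_a(y_{j-1})\}_+$ over finite increasing sequences
in this interval. Define
\begin{equation}\label{W}
W_a=f_a(\Omega)-2V_a .
\end{equation}
This number depends only on the covariances of the sampled process.

\bigskip{\sc Theorem 1.} {\em Under Assumption 1, each $V_a$ is finite, and for
$|\omega|\le\omega_0$,
$$0\le A_{aa}(\omega)\le W_a,\qquad |A_{ab}(\omega)|\le\sqrt{W_aW_b}.$$}

The second term of (\ref{W}) has a simple explanation. A rise of the folded
spectrum can be caused only by a fall of the true spectrum beyond $\Omega$. Such a
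fall reduces the power left at both of the next two aliases of $\lambda$. The
following theorem shows that no further improvement is available in general.

\bigskip{\sc Theorem 2.} {\em Let Assumption 1 hold, and suppose that
$f_1\ge W_1$ on $[0,\omega_0]$.

(a) Let $r=1$. For each $s\in[0,W_1)$, some spectrum satisfying Assumption~1 has
fold $f_1$ and aliasing bias equal to $s$ throughout $[-\omega_0,\omega_0]$.

(b) Let $r=2$, $f_1=f_2$, $\lambda\ne0$ and
$|F_{12}(\lambda)|+2W_1<f_1(\lambda)$. For each complex $z$ with $|z|<W_1$, some
spectral density matrix satisfying Assumption~1 has fold $F$ and cross-spectrum
$F_{12}(\lambda)-z$ at $\lambda$.}

\bigskip
Thus, in the situation of part (a), the values of $\phi_{11}(\lambda)$ compatible
with an infinite Gaussian record form the interval
$[f_1(\lambda)-W_1,f_1(\lambda)]$, with the possible exception of its left end
point. The condition $f_1\ge W_1$ holds if the folded spectrum is smallest at
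$\Omega$. It also holds for all large $\rho$ if $\phi_{11}$ is positive on
$[0,\omega_0]$.

If $\phi_{aa}$ is convex beyond $\omega_0$, then $f_a$ is convex on
$[\omega_0,2\Omega-\omega_0]$ and symmetric about $\Omega$. In this case $V_a=0$,
and the bound is the Nyquist value itself. If $\omega^p\phi_{aa}(\omega)$ has a
positive limit, then summing the two series shows that
$A_{aa}(\lambda)/f_a(\Omega)\to1/(2^p-1)$ as $\rho\to\infty$. The bound therefore
has the order of the actual bias, whatever the value of $p>1$.

\section{Confidence regions}
In order to account for smoothing and for sampling error, we need three more
assumptions.

\bigskip
{\sc Assumption 2.} For given $M>0$ and $q\ge1$, we have $\phi_{aa}\le M$ and
$\int\phi_{aa}\le M$ for all $a$. On $[-\omega_0,\omega_0]$, each $\phi_{ab}$ has
a derivative of order $\ell=\lceil q\rceil-1$, which is H\"older continuous with
exponent $q-\ell$ and constant $M$.

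\bigskip
{\sc Assumption 3.} The process is fourth order stationary. Its fourth order
cumulants at lags $(t_1,t_2,t_3)$ are bounded in modulus by $g(t_1)g(t_2)g(t_3)$,
where $g$ is a given bounded, even and integrable function that is non-increasing
on $[0,\infty)$.

\bigskip
{\sc Assumption 4.} The kernels $K(x)=\int w(u)e^{iux}du$ and
$K_0(x)=\int w_0(u)e^{iux}du$ are real, even, infinitely differentiable, supported
in $[-1,1]$ and equal to 1 at 0. Further, $K^{(j)}(0)=0$ for $1\le j\le\ell$, and
$w_0\ge0$.

\bigskip
Let $\cal P$ be the class of processes satisfying Assumptions 1--3 with given
$r,\omega_0,q,M$ and $g$, and let $\cal G$ consist of its Gaussian members. No
decay exponent is specified, and the tails need not be smooth. When $q\le2$, one
may take $K=K_0$. Put $\kappa_\pm=\int w_\pm$ and $\kappa=\kappa_++\kappa_-$,
where $w_\pm$ are the positive and negative parts of $w$.

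For $\rho_0\le\rho\le n$, let
$$h=T^{-1/(2q+1)},\qquad \eps=h^q=(Th)^{-1/2}=(\rho/n)^{q/(2q+1)}.$$
Write $\widehat f_a$ for the estimator $\widehat\phi_{aa}$ computed with $K_0$ in
place of $K$. Choose an integer $m$ with $1\le m\le h^{-1/2}$, put
$x_j=\omega_0+j(\Omega-\omega_0)/m$, and define
$$\widehat W_a=\widehat f_a(\Omega)-2\sum_{j=2}^m
\{\widehat f_a(x_j)-\widehat f_a(x_{j-1})\}_+ .$$
For $m=1$, this is just the estimated spectrum at the Nyquist frequency. Let $c_0$
be the constant of Lemma~2 in the appendix, which depends only on $\cal P$,
$\lambda$ and the kernels. For $0<\alpha<1$, put $\zeta=3c_0\eps/\alpha$ and
$U_a=(\widehat W_a)_++m\zeta$. The proposed regions are
\begin{equation}\label{reg}
\begin{split}
{\cal R}_{aa}&=\left[\widehat\phi_{aa}(\lambda)-\kappa_+U_a-\zeta,\
\widehat\phi_{aa}(\lambda)+\kappa_-U_a+\zeta\right],\\
{\cal R}_{ab}&=\left\{z\in\mathbb C:\ |z-\widehat\phi_{ab}(\lambda)|\le
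\kappa\sqrt{U_aU_b}+\zeta\right\},\qquad a\ne b.
\end{split}
\end{equation}
Their size will be expressed through the non-increasing functions
$$S_a(x)=\sum_{k=1}^\infty\phi_{aa}(kx),\qquad x\ge\omega_0 .$$
If $\phi_{aa}(\omega)=O(\omega^{-p})$ with $p>1$, then $S_a(x)=O(x^{-p})$. We write
$x\lesssim y$ if $x\le cy$ for a constant $c$ depending only on $\cal P$,
$\lambda$, $\alpha$ and the kernels.

\bigskip{\sc Theorem 3.} {\em Under Assumptions 1--4, the following hold for all
$a$, $b$ and $\rho_0\le\rho\le n$.

(a) $P\{\phi_{ab}(\lambda)\in{\cal R}_{ab}\}\ge1-\alpha$.

(b) If $m=1$, then
$E\diam{\cal R}_{ab}\lesssim\sqrt{\{S_a(\Omega/2)+\eps\}\{S_b(\Omega/2)+\eps\}}$.

(c) Let $q\le2$, $K=K_0$ and $m=\lfloor h^{-1/2}\rfloor$, and let $n\to\infty$ with
$\rho$ fixed. Then ${\cal R}_{aa}$ converges to $[f_a(\lambda)-W_a,f_a(\lambda)]$.
For $a\ne b$, ${\cal R}_{ab}$ converges to the disc with centre $F_{ab}(\lambda)$
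and radius $\sqrt{W_aW_b}$. The convergence is in probability, in the Hausdorff
distance.}

\bigskip
The bound in part (b) is wasteful when one auto-spectrum decays much faster than
the other. For Gaussian processes this can be remedied by using the difference of
order $n-1$ of the record,
$$Y_a=\left\{2\Omega\binom{2n-2}{n-1}\right\}^{-1/2}
\sum_{t=1}^n(-1)^t\binom{n-1}{t-1}X_a\!\left(\frac t\rho\right).$$

{\sc Theorem 4.} {\em Let the process belong to $\cal G$, let Assumption~4 hold,
and use $U_a=18Y_a^2/\alpha^2$ in (\ref{reg}). Then, for $\rho_0\le\rho\le n$, the
coverage probability is at least $1-\alpha$, and
$$E\diam{\cal R}_{ab}\lesssim\sqrt{S_a(\Omega/2)S_b(\Omega/2)}+\eps .$$}

The constants in these finite sample statements are conservative. When a central
limit theorem centred at the mean is available, such as Theorem~4 of Srivastava
and Sengupta (2010b), there is a version that needs none of them.

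\bigskip{\sc Corollary 1.} {\em Let Assumptions 1--4 hold with $q\le2$ and
$K=K_0$. Take any sampling rates $\rho\ge\rho_0$ and any bandwidths with
$Th^2\to\infty$ and $Th^{2q+1}\to0$. Let $\widehat\theta$ be the real or imaginary
part of $\widehat\phi_{ab}(\lambda)$. Suppose that
$(\widehat\theta-E\widehat\theta)/\widehat s$ is asymptotically standard normal,
where $\sqrt{Th}\,\widehat s$ has a positive constant limit in probability. Let
$\widetilde f_a$ be $\widehat f_a(\Omega)$ computed with bandwidth $\sqrt h$, and
let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Then
$$\widehat\theta\pm\left\{z_{\alpha/2}\,\widehat s+
(\widetilde f_a+\widetilde f_b)/2\right\}$$
covers the corresponding part of $\phi_{ab}(\lambda)$ with asymptotic probability
at least $1-\alpha$. For an auto-spectrum, the added term is needed only at the
lower end.}

\section{Optimal size and choice of the sampling rate}
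The next lower bound holds at individual spectra, and not merely in the worst case.

\bigskip
{\sc Assumption 2A.} Assumption 2 holds with $M/2$ in place of $M$. For some
$\gamma>0$, the matrix $\Phi-\gamma\operatorname{diag}\Phi$ is non-negative
definite at every frequency. For each $a$ there is $p_a>1$ such that
$(1+|\omega|)^{p_a}\phi_{aa}(\omega)$ is bounded away from zero and infinity.

\bigskip{\sc Theorem 5.} {\em Let $\alpha<1/2$, and consider a Gaussian process
satisfying Assumptions 1 and 2A. There is $c>0$, free of $n$ and $\rho$, with the
following property. For $\rho_0\le\rho\le n$, every region $\cal R$ that is based
on $n$ samples at rate $\rho$, and covers $\phi_{ab}(\lambda)$ with probability at
least $1-\alpha$ throughout $\cal G$, satisfies at the given process
$$E\diam{\cal R}\ge c\left\{\rho^{-(p_a+p_b)/2}+(\rho/n)^{q/(2q+1)}\right\}.$$}

The regions of Theorem~4 attain this order. So do those of Theorem~3(b) when
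$p_a=p_b$. The alternatives used in the proof have the same exponents $p_a$, so
knowledge of the exponents would not improve the order. The minimum of the bound
over $\rho$ is of order $n^{-pq/(p+q+2pq)}$, with $p=(p_a+p_b)/2$.

Monotonicity cannot simply be dropped. Given a process as in Theorem~5, move a
fixed small smooth bump of $\phi_{aa}$ from $\pm\lambda$ to
$\pm(\lambda+2\Omega)$. This preserves Assumption~2, the behaviour at infinity and
the law of the samples. An interval that is valid for both spectra cannot shrink,
however fast one samples.

It remains to choose $\rho$ without knowing $p$. Srivastava and Sengupta (2010a)
noted that the practice of trying successively higher rates lacked an asymptotic
justification. We give one for the following version of it.

Let $\rho_j=2^j\rho_0$ for $0\le j\le J$, where $J$ is the largest index with
$\rho_J\le\sqrt n$. Let $h_j$ and $\eps_j$ be the values of $h$ and $\eps$ for $n$
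samples at rate $\rho_j$. For each $j$ in turn, take $\lceil n/\log^2n\rceil$
pilot samples at rate $\rho_j$, and compute from them
$Q_j=\sum_a\widehat f_a(\pi\rho_j)$ with bandwidth $\sqrt{h_j}$. Let
$\widehat\jmath$ be the first $j$ with $Q_j\le\eps_j$, or $J$ if there is none.
Then take $n$ further samples at rate $2\rho_{\widehat\jmath}$. Let
$\widehat{\cal R}_{ab}$ be the region of Theorem~3 computed from these, with $m=1$
and with $\alpha/6$ in place of $\alpha$. The pilot uses $O(n/\log n)$ samples,
and all samples may come from the same realization.

\bigskip{\sc Theorem 6.} {\em Under Assumption 4,
$\liminf_n\inf_{\cal P}P\{\phi_{ab}(\lambda)\in\widehat{\cal R}_{ab}\}\ge1-\alpha$.
Uniformly over $\cal P$,
$$\diam\widehat{\cal R}_{ab}=O_P(\eta_n),\qquad
\eta_n=\inf_{\rho\ge\rho_0}\Big\{\sum_{a=1}^rS_a(\pi\rho)+
(\rho/n)^{q/(2q+1)}\Big\}.$$
In particular, if all auto-spectra are $O(\omega^{-p})$ for some $p>1$, the
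diameter is $O_P(n^{-pq/(p+q+2pq)})$.}

\bigskip
There is thus no logarithmic price for not knowing $p$. The benchmark here is the
best single uniform record. Theorem~5 does not cover non-uniform schemes such as
Poisson sampling (Masry, 1978), which can give faster rates of estimation.

\section{Superpositions of Ornstein-Uhlenbeck processes}
Each component of the process simulated by Srivastava and Sengupta (2010b) is a
sum of two Ornstein-Uhlenbeck processes. This suggests a far stronger restriction
than Assumption~1. Given $\beta_0,\sigma^2>0$, let $\cal O$ be the class of scalar
zero mean Gaussian processes with
$$C(\tau)=\int_{[\beta_0,\infty)}e^{-\beta|\tau|}\mu(d\beta),\qquad
\phi(\omega)=\frac1\pi\int_{[\beta_0,\infty)}
\frac{\beta}{\beta^2+\omega^2}\,\mu(d\beta),$$
where $\mu$ is a positive measure of mass at most $\sigma^2$. The numbers
$C(k/\rho)$ are the moments of $e^{-\beta/\rho}$, and hence determine $\mu$. So
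the spectrum is identifiable at every sampling rate, much as for reversible Markov
processes (Hansen and Scheinkman, 1995). Berg and Song (2023) use a moment
representation of this kind to estimate the covariance sequence of a reversible
chain. Our concern is with the continuous time spectrum, for which identifiability
turns out to be worth very little in the worst case.

Put $n'=\lfloor n/2\rfloor$, $s_n^2=2\sigma^4\coth(\beta_0/\rho)/n'$ and
$$\widehat c_k=\frac1{n'}\sum_{t=1}^{n'}X\!\left(\frac t\rho\right)
X\!\left(\frac{t+k}\rho\right),\qquad0\le k\le n'.$$
Let $I$ be the set of values of $\phi(\lambda)$ over all members of $\cal O$ for
which
\begin{equation}\label{mom}
|\widehat c_k-C(k/\rho)|\le(k+1)s_n\sqrt{2/\alpha},\qquad0\le k\le n'.
\end{equation}
The constraints are convex in $\mu$, so $I$ is an interval. If it is empty, its
length is taken as zero.

\bigskip{\sc Theorem 7.} {\em Fix $\rho_0>0$ and $|\lambda|\le\pi\rho_0$, and let
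the sampling rate satisfy $\rho_0\le\rho=O(n^{1/6})$. Put
$L_n=\sigma^2/(2\pi\rho\log\log n)$.

(a) With the infimum taken over all estimators,
$$\inf_{\widehat\theta}\sup_{\cal O}E|\widehat\theta-\phi(\lambda)|
=\{1+o(1)\}\,L_n/2 .$$

(b) The interval $I$ has coverage at least $1-\alpha$ throughout $\cal O$, and its
length never exceeds $\{1+o(1)\}L_n$. Every interval with this coverage has
maximal expected length at least $\{1-2\alpha-o(1)\}L_n$.

(c) If $\rho$ is fixed and $\mu$ has finite support, the expected length of $I$ is
$O(n^{-1/2})$.}

\bigskip
Part (c) requires no knowledge of the number of components, or even of the fact
that this number is finite. The proof of parts (a) and (b) uses the duality between
polynomial approximation and moment matching, as in Lepski et al.\ (1999) and Cai
and Low (2011). Part (c) uses the touching polynomials of the classical moment
problem (Karlin and Studden, 1966).

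\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first record some facts that are used repeatedly. For $0\le\omega\le\Omega$,
the $k$th smallest of the numbers $|\omega+2l\Omega|$ lies in
$[(k-1)\Omega,k\Omega]$. Under Assumption~1, the series for $F$ therefore
converges uniformly on $[-\Omega,\Omega]$, and $F$ is continuous. Since $f_a$ is
symmetric about $\Omega$,
\begin{equation}\label{sand}
S_a(\Omega)\le f_a(\omega)\le S_a(\Omega/2)\qquad
\mbox{for }|\omega-\Omega|\le\Omega/2 .
\end{equation}
If Assumption~2 also holds, comparison of sums with integrals gives
$S_a(x)\le M+M/\omega_0$ for $x\ge\omega_0$, and $S_a(x)\le M/x$ for
$x\ge2\omega_0$. Further, $f_a\le M+S_a(\Omega)\lesssim1$ and
$|F_{ab}|^2\le f_af_b$.

For a positive integer $j$, let $R_j$ be the convolution of
$j^{-1}1_{[-j\Omega,j\Omega]}$ with the uniform density on $[-\Omega/2,\Omega/2]$.
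This function is continuous, even and non-increasing on $[0,\infty)$. It equals
$1/j$ on $[-\omega_0,\omega_0]$, vanishes beyond $(j+\frac12)\Omega$, and has fold
identically equal to~1.

\medskip{\sc Proof of Theorem 1.} Drop the index $a$, and write
$f=f^\downarrow+f^\uparrow$, where
$$f^\downarrow(\omega)=\sum_{l\ge0}\phi(2l\Omega+\omega),\qquad
f^\uparrow(\omega)=\sum_{l\ge1}\phi(2l\Omega-\omega).$$
The first function is non-increasing on $[\omega_0,\Omega]$, and the second is
non-decreasing on $[-\Omega,\Omega]$. Both equal $f(\Omega)/2$ at $\Omega$. Hence
$V\le f(\Omega)/2-f^\uparrow(\omega_0)$. For $|\omega|\le\omega_0$, it follows that
$$0\le f(\omega)-\phi(\omega)=f^\uparrow(\omega)+f^\uparrow(-\omega)
\le2f^\uparrow(\omega_0)\le W .$$
The matrix $A(\omega)=\sum_{l\ne0}\Phi(\omega+2l\Omega)$ is non-negative definite,
so $|A_{ab}|^2\le A_{aa}A_{bb}\le W_aW_b$.\hfill$\Box$

\medskip{\sc Proof of Theorem 2.} (a) Drop the index 1. Let $v(\omega)$ be the
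positive variation of $f$ on $[\omega_0,\omega]$, with $v=0$ on $[0,\omega_0]$. It
is continuous and non-decreasing, and $f-v$ is non-increasing on
$[\omega_0,\Omega]$. Define an even function by
$$\phi^\circ(\omega)=\begin{cases}
f(\omega)-v(\omega)-W,&0\le\omega\le\Omega,\\
v(2\Omega-\omega),&\Omega\le\omega\le2\Omega,\\
0,&\omega\ge2\Omega.\end{cases}$$
By (\ref{W}), both expressions at $\Omega$ equal $V$. Thus $\phi^\circ$ is
continuous. It is non-increasing, and hence non-negative, on $[\omega_0,\infty)$,
and it is non-negative on $[0,\omega_0]$ by hypothesis. Its fold is $f-W$. Choose
$j$ with $1/j\le1-s/W$, and a convex combination $R$ of $R_1$ and $R_j$ that
equals $1-s/W$ on $[-\omega_0,\omega_0]$. Then $\widetilde\phi=\phi^\circ+WR$
satisfies Assumption~1, has fold $f$, and equals $f-s$ on $[-\omega_0,\omega_0]$.

(b) Take $s\in(|z|,W)$, and use $\widetilde\phi$ from part (a) for both diagonal
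entries. Note that $f\ge W>0$ everywhere, since $f-W$ is the fold of $\phi^\circ$.
Choose a neighbourhood $N\subset(-\omega_0,\omega_0)$ of $\lambda$, disjoint from
$-N$, on which $|F_{12}|+2W<f$. For $\omega\in N$, put
$$u(\omega)=F_{12}(\omega)-z,\qquad
u(\omega+2l\Omega)=\frac zs\,\widetilde\phi(\omega+2l\Omega)\quad(l\ne0),$$
and extend $u$ by $u(-\omega)=\overline{u(\omega)}$. On $\pm N+2\Omega\mathbb Z$,
we have $|u|\le\widetilde\phi$, and the fold of $u$ is $F_{12}$. Let $\chi$ be
continuous, even, $2\Omega$-periodic and supported inside this set, with
$0\le\chi\le1$ and $\chi(\lambda)=1$. The function
$$\widetilde\phi_{12}=(1-\chi)\widetilde\phi F_{12}/f+\chi u$$
is continuous, conjugate symmetric and bounded in modulus by $\widetilde\phi$. It
has fold $F_{12}$ and the required value at $\lambda$.\hfill$\Box$

\medskip{\sc Proof of Theorem 3.} We use the non-random numbers
$\overline A_{ab}$ and $\overline W_a$ of Lemma~2 below. By Markov's inequality,
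each of the events
$$|\widehat\phi_{ab}(\lambda)-\phi_{ab}(\lambda)-\overline A_{ab}|>\zeta,\qquad
U_a<W_a,\qquad U_b<W_b$$
has probability at most $\alpha/3$. When none of them occurs, the bounds on
$\overline A_{ab}$ show that $\phi_{ab}(\lambda)\in{\cal R}_{ab}$. This proves (a).

For $m=1$, the lemma gives $EU_a\lesssim S_a(\Omega/2)+\eps$, and (b) follows from
the Cauchy-Schwarz inequality.

In (c), we have $\kappa_+=1$, $\kappa_-=0$ and $m\eps\le h^{q-1/2}\to0$. Hence
$U_a\to W_a$ in probability by Lemma~2. Also,
$\widehat\phi_{ab}(\lambda)\to F_{ab}(\lambda)$ in probability, by Lemma~1 and the
continuity of $F$.\hfill$\Box$

\bigskip{\sc Lemma 1.} {\em Under Assumptions 1--4, for any bandwidth with
$T^{-1/2}\le h\le1$ and any $|\omega|\le\Omega$,
\begin{equation}\label{mv}
\Big|E\widehat\phi_{ab}(\omega)-\int w(u)F_{ab}(\omega+hu)\,du\Big|
\lesssim\frac1{Th^{3/2}},\qquad
Var\,\widehat\phi_{ab}(\omega)\lesssim\frac1{Th}.
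\end{equation}
For $d>0$, let $\nu_d$ be the probability measure on $[-d,d]$ with density
proportional to $w_0(x/h)$. Then
\begin{equation}\label{loc}
E\Big|\widehat f_a(\omega)-\int f_a(\omega+x)\,\nu_d(dx)\Big|
\lesssim(Th)^{-1/2}+(h/d)^{2q+1}.
\end{equation}}

{\sc Proof of Lemma 1.} A comparison of Fourier coefficients gives
$$\int w(u)F_{ab}(\omega+hu)\,du=\frac1{2\pi\rho}\sum_{|k|<\rho/h}
K(hk/\rho)C_{ab}(k/\rho)e^{-ik\omega/\rho}.$$
Since $\rho/h\le n$, the mean of (\ref{est}) is the same sum with the additional
factor $1-|k|/n$. By Parseval's identity,
$$\sum_k|C_{ab}(k/\rho)|^2=2\Omega\int_{-\Omega}^\Omega|F_{ab}|^2
\le2\Omega M\sup f_a\lesssim\rho .$$
By the Cauchy-Schwarz inequality, the difference in (\ref{mv}) is therefore
$\lesssim(n\rho)^{-1}(\rho/h)^{3/2}\rho^{1/2}=T^{-1}h^{-3/2}$.

Write (\ref{est}) as $\sum B_{st}X_a(s/\rho)X_b(t/\rho)$. Then
$|B_{st}|\lesssim(n\rho)^{-1}$, and the Hilbert-Schmidt norm satisfies
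$\|B\|_{HS}^2\lesssim(n\rho h)^{-1}$. The $n\times n$ covariance and
cross-covariance matrices of the channels have operator norms at most
$2\Omega\max_a\sup f_a\lesssim\rho$. The two terms of the variance that contain
products of covariances are thus $\lesssim\rho^2\|B\|_{HS}^2\lesssim(Th)^{-1}$.
Since $\sum_kg(k/\rho)\le g(0)+\rho\int g\lesssim\rho$, the cumulant term is
$\lesssim(n\rho)^{-2}n\rho^3=T^{-1}\le(Th)^{-1}$. This proves (\ref{mv}).

The same argument applies to $K_0$, and $T^{-1}h^{-3/2}\le(Th)^{-1/2}$. The
measure $\nu_d$ is well defined because $w_0$ is analytic and not identically
zero. Conditioning on $|hu|\le d$ changes the average of $f_a$ by at most
$\sup f_a\int_{|hu|>d}w_0\lesssim(h/d)^{2q+1}$, as $w_0$ decreases rapidly. This
gives (\ref{loc}).\hfill$\Box$

\bigskip{\sc Lemma 2.} {\em Under the conditions of Theorem~3, there are a
constant $c_0$, depending only on $\cal P$, $\lambda$ and the kernels, and
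non-random numbers $\overline A_{ab}$ and $\overline W_a$, such that
$$E|\widehat\phi_{ab}(\lambda)-\phi_{ab}(\lambda)-\overline A_{ab}|\le c_0\eps,
\qquad E|\widehat W_a-\overline W_a|\le c_0m\eps,$$
$$-\kappa_-W_a\le\overline A_{aa}\le\kappa_+W_a,\qquad
|\overline A_{ab}|\le\kappa\sqrt{W_aW_b},\qquad\overline W_a\ge W_a .$$
If $m=1$, then $\overline W_a\le S_a(\Omega/2)$. If $\rho$ is fixed and
$m\to\infty$, then $\overline W_a\to W_a$.}

\medskip{\sc Proof of Lemma 2.} Let $d_0=\omega_0-|\lambda|$ and
$$\overline A_{ab}=\int_{|hu|\le d_0}w(u)A_{ab}(\lambda+hu)\,du .$$
The bounds on $\overline A_{ab}$ follow from Theorem~1. By Assumption~2, the
derivatives of $\phi_{ab}$ up to order $\ell$ are $\lesssim1$ on
$[-\omega_0,\omega_0]$. The moments of $w$ of orders $1,\ldots,\ell$ vanish, and
$\int_{|hu|>d_0}|hu|^j|w(u)|du\lesssim h^q$ for $0\le j\le\ell$. Taylor's formula
now gives, for any $h\le1$,
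\begin{equation}\label{tay}
\Big|\int w(u)F_{ab}(\lambda+hu)\,du-\phi_{ab}(\lambda)-\overline A_{ab}\Big|
\lesssim h^q .
\end{equation}
Together with (\ref{mv}), this proves the first inequality.

Drop the index $a$, and let $D(z_1,\ldots,z_m)=z_m-2\sum_{j=2}^m(z_j-z_{j-1})_+$.
This function is concave, and has Lipschitz constant at most 4 in the $\ell^1$
norm. For $\omega_0\le y_1\le\cdots\le y_m\le\Omega$, we have
$V\ge\sum_{j=2}^m\{f(y_j)-f(y_{j-1})\}_++\{f(\Omega)-f(y_m)\}_+$. Therefore
\begin{equation}\label{DW}
D(f(y_1),\ldots,f(y_m))\ge W .
\end{equation}
Take $d=(\Omega-\omega_0)/(2m)$, and define
$$\overline f_j=\int f(x_j+x)\,\nu_d(dx),\qquad
\overline W=D(\overline f_1,\ldots,\overline f_m).$$
Since $d\ge\omega_0\sqrt h/2$, inequality (\ref{loc}) gives
$E|\widehat W-\overline W|\lesssim m\eps$. For $|x|\le d$, the points
$x_1+x,\ldots,x_{m-1}+x,\Omega-|x|$ are ordered and lie in $[\omega_0,\Omega]$,
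and $f(x_m+x)=f(\Omega-|x|)$. So (\ref{DW}) and Jensen's inequality give
$\overline W\ge W$. The statement for $m=1$ follows from (\ref{sand}).

Finally, let $\rho$ be fixed and $m\to\infty$. By uniform continuity,
$\max_j|\overline f_j-f(x_j)|\to0$. Any fixed finite increasing sequence in
$[\omega_0,\Omega]$ can be approximated by grid points, and omitting points cannot
increase a sum of positive increments. Hence
$\liminf\sum_j(\overline f_j-\overline f_{j-1})_+\ge V$, and so
$\limsup\overline W\le W$.\hfill$\Box$

\medskip{\sc Proof of Theorem 4.} The variable $Y_a$ is centred normal with
variance $\int f_a\,d\pi_n$, where $\pi_n$ is the probability measure on
$[-\Omega,\Omega]$ with density
$$\{2\sin(\omega/2\rho)\}^{2n-2}\Big/\left\{2\Omega\binom{2n-2}{n-1}\right\}.$$
This density is non-decreasing in $|\omega|$, so the set $|\omega|\ge\Omega/2$ has
mass at least $1/2$. On this set $f_a\ge W_a$, by (\ref{DW}) with $m=1$. Thus
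$EY_a^2\ge W_a/2$, and $P(U_a<W_a)\le P\{|N(0,1)|<\alpha/3\}\le\alpha/3$. Coverage
follows as in Theorem~3.

Since $\binom{2n-2}{n-1}\ge4^{n-1}/(2n-1)$, the set $|\omega|<\Omega/2$ has mass
at most $n2^{1-n}\lesssim1/n\lesssim\eps^2$. By (\ref{sand}),
$EU_a\lesssim S_a(\Omega/2)+\eps^2$. The size bound follows from the
Cauchy-Schwarz inequality and the boundedness of $S_a$ and $S_b$.\hfill$\Box$

\medskip{\sc Proof of Corollary 1.} The bandwidth conditions imply $h\to0$. By
(\ref{mv}) and (\ref{tay}),
$$E\widehat\phi_{ab}(\lambda)=\phi_{ab}(\lambda)+\overline A_{ab}+o((Th)^{-1/2}).$$
Here $|\overline A_{ab}|\le(W_a+W_b)/2$ and $\overline A_{aa}\ge0$. Apply
(\ref{loc}) with bandwidth $\sqrt h$ and $d=\Omega/2$. Since $f_a\ge W_a$ on
$[\Omega/2,3\Omega/2]$, we get $\widetilde f_a\ge W_a-o_P((Th)^{-1/2})$. The
assumed normal limit now gives the result.\hfill$\Box$

\medskip{\sc Proof of Theorem 5.} Suppose that two processes have target values
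$\theta$ and $\widetilde\theta$, and that the total variation distance between the
laws of their samples is $d_{TV}$. If $\cal R$ has coverage $1-\alpha$ under both,
then under the first it contains both values with probability at least
$1-2\alpha-d_{TV}$. Hence
\begin{equation}\label{two}
E\diam{\cal R}\ge(1-2\alpha-d_{TV})\,|\theta-\widetilde\theta| .
\end{equation}
For centred Gaussian laws with covariance matrices $\Sigma$ and
$\widetilde\Sigma$, put $H=\Sigma^{-1/2}(\widetilde\Sigma-\Sigma)\Sigma^{-1/2}$.
The Kullback-Leibler divergence is $\frac12\sum\{\xi-\log(1+\xi)\}$, summed over
the eigenvalues of $H$. By Pinsker's inequality,
\begin{equation}\label{tv}
d_{TV}\le\|H\|_{HS}\qquad\mbox{whenever }\|H\|_{HS}\le1/2 .
\end{equation}
It suffices to obtain each of the two terms of the bound separately. Constants in
this proof may depend on $\Phi$.

{\it The first term, $a=b$.} Write $\phi=\phi_{aa}$, $d=\phi(2\Omega+\omega_0)$
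and $t=\min(\gamma,1/2)$. Put
$$\psi(\omega)=\phi(\max\{|\omega|,2\Omega+\omega_0\}),\qquad
\psi^-(\omega)=\psi(|\omega|+2\Omega),$$
and replace $\phi$ by $\widetilde\phi=\phi+t(\psi^--\psi+2dR_1)$. For
$0\le\omega\le\Omega$, the fold of $\psi-\psi^-$ telescopes to
$\psi(\omega)+\psi(2\Omega-\omega)=2d$. So the fold of $\Phi$, and with it the
variance, is unchanged. On $[-\omega_0,\omega_0]$ we have
$\widetilde\phi=\phi+2td$. On $[\omega_0,\infty)$, each of $\phi-t\psi$, $\psi^-$
and $R_1$ is non-increasing. Also $(1-t)\phi\le\widetilde\phi\le M$, so the new
matrix is non-negative definite and defines a member of $\cal G$. Apply
(\ref{two}) with $d_{TV}=0$, noting that $d$ is of order $\rho^{-p_a}$.

{\it The first term, $a\ne b$.} Add $\delta(R_1-R_2)$ to $\phi_{ab}$ and
$\phi_{ba}$, where
$\delta=\gamma\min_{|\omega|\le3\Omega}\sqrt{\phi_{aa}\phi_{bb}}$. The added
function has fold zero, is bounded by $\delta$, vanishes for $|\omega|\ge3\Omega$,
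and equals $\delta/2$ on $[-\omega_0,\omega_0]$. By Assumption~2A, the new matrix
is non-negative definite. Since $\delta$ is of order $\rho^{-(p_a+p_b)/2}$,
inequality (\ref{two}) again applies with $d_{TV}=0$.

{\it The second term.} Let $\chi\ge0$ be smooth, even and supported in
$(-d_0,d_0)$, with $\chi(0)=1$. Add
$$\Delta(\omega)=\tau\eps\left\{\chi\!\left(\frac{\omega-\lambda}h\right)
+\chi\!\left(\frac{\omega+\lambda}h\right)\right\}$$
to $\phi_{ab}$ and $\phi_{ba}$ (only once if $a=b$). The matrix $\Phi$ is uniformly
positive definite on $[-\omega_0,\omega_0]$, and $\eps=h^q$. So for a small
constant $\tau>0$ this gives a member of $\cal G$. The target changes by at least
$\tau\eps$.

For $v=(v_1,\ldots,v_n)$ with $v_k\in\mathbb C^r$, let
$P_v(\omega)=\sum_kv_ke^{-ik\omega/\rho}$. Choose an integer $N$ with
$2N\ge\max_ap_a$. By Assumption~2A,
$$\int|P_v(\omega)|^2(1+|\omega|)^{-2N}d\omega\lesssim
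\int P_v^*\Phi P_v=v^*\Sigma v .$$
For $|\omega'|\le\omega_0$, the function
$P_v(\omega)\{\sin(\omega-\omega')/(\omega-\omega')\}^N$ is the Fourier transform
of a square integrable function supported in an interval of length $T+2N$.
Evaluating it at $\omega'$, and using the Cauchy-Schwarz inequality and
Plancherel's theorem, we get
\begin{equation}\label{ev}
|P_v(\omega')|^2\lesssim T\,v^*\Sigma v .
\end{equation}
Define $\Gamma$ by $v^*\Gamma v=\int\Delta|P_v|^2$, and put
$H_1=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Its operator norm satisfies
$\|H_1\|\lesssim\tau\eps$. Let $(v^{(j)})$ be a basis that is orthonormal with
respect to $\Sigma$. Applying (\ref{ev}) to each of the $r$ coordinate functionals
gives $\sum_j|P_{v^{(j)}}(\omega')|^2\lesssim T$. Hence
$\tr H_1\lesssim T\int\Delta\lesssim\tau\eps Th$. Both $H_1-H$ and $H_1+H$ are
non-negative definite, so their product has non-negative trace. Therefore
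$$\|H\|_{HS}^2\le\|H_1\|_{HS}^2\le\|H_1\|\tr H_1\lesssim\tau^2\eps^2Th=\tau^2 .$$
For small $\tau$, (\ref{two}) and (\ref{tv}) give a lower bound of order
$\eps$.\hfill$\Box$

\medskip{\sc Proof of Theorem 6.} Write $S=\sum_aS_a$ and $\Omega_j=\pi\rho_j$.
The $j$th pilot record has duration $T_j'\ge n/(\rho_j\log^2n)$, and
$h_j\le n^{-1/(4q+2)}$. For large $n$ we have
$T_j'h_j\ge(\eps_j\log n)^{-2}\ge1$. So (\ref{loc}) applies with bandwidth
$\sqrt{h_j}$ and $d=\Omega_j/2$. By (\ref{sand}), there are non-random
$\overline Q_j\in[S(\Omega_j),S(\Omega_j/2)]$ with
$$E|Q_j-\overline Q_j|\lesssim\eps_jh_j^{1/4}\log n .$$
Since $J=O(\log n)$, the event $\cal E$ that $|Q_j-\overline Q_j|\le\eps_j/2$ for
all $j\le J$ has probability tending to one, uniformly over $\cal P$.

Let $j_*$ be the smallest $j$ with $S(\Omega_j)\le\frac32\eps_j$. Since
$S(\Omega_j)\le rM/\Omega_j$ and $\eps_j\ge(\rho_j/n)^{1/2}$, we have
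$\rho_{j_*}\lesssim n^{1/3}$. Thus $j_*+5\le J$ for large $n$. On $\cal E$, we have
$Q_j>\eps_j$ for all $j<j_*$. For $j=j_*+5$ we have
$\eps_j\ge2^{5/3}\eps_{j_*}\ge3\eps_{j_*}$, and hence, on $\cal E$,
$$Q_j\le S(\Omega_{j_*})+\eps_j/2\le\eps_j .$$
So on $\cal E$, the index $\widehat\jmath$ takes one of the six non-random values
$j_*,\ldots,j_*+5$.

The pilot ends at a non-random time. For each of these six values of $j$, consider
the region that would result from sampling at rate $2\rho_j$ from that time on. By
Theorem~3, it fails to cover with probability at most $\alpha/6$, and its expected
diameter is $\lesssim S(\Omega_j)+\eps_j\lesssim\eps_{j_*}$. A union bound gives
the coverage statement, and Markov's inequality gives
$\diam\widehat{\cal R}_{ab}=O_P(\eps_{j_*})$. No independence between the records
has been used.

It remains to compare $\eps_{j_*}$ with $\eta_n$. If $j_*=0$, then
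$\eps_{j_*}\le\eta_n$. Otherwise, $S(\pi\rho)>\eps_{j_*-1}$ for
$\rho\le\rho_{j_*-1}$, while $(\rho/n)^{q/(2q+1)}\ge\eps_{j_*-1}$ for larger
$\rho$. Hence $\eta_n\ge\eps_{j_*-1}\ge\eps_{j_*}/2$. The last assertion follows
by taking $\rho$ of order $n^{q/(p+q+2pq)}$ in the definition of
$\eta_n$.\hfill$\Box$

\medskip{\sc Proof of Theorem 7.} Substitute $x=e^{-\beta/\rho}$, and regard $\mu$
as a measure on $(0,x_0]$, where $x_0=e^{-\beta_0/\rho}$. With $y=\log(1/x)$ and
$\vartheta=\lambda/\rho\in[-\pi,\pi]$, we have
$$C(k/\rho)=\int x^kd\mu,\qquad\rho\,\phi(\lambda)=\int G\,d\mu,\qquad
G(x)=\frac1\pi\,\frac y{y^2+\vartheta^2},\quad G(0)=0 .$$
The estimates of $G$ used for parts (a) and (b) are uniform in $\vartheta$. The
estimator $\widehat c_k$ is unbiased, and its variance is at most
$(2/n')\sum_jC(j/\rho)^2\le s_n^2=O(\rho/n)$. By Chebyshev's inequality,
(\ref{mom}) fails with probability at most $\frac\alpha2\sum_k(k+1)^{-2}<\alpha$.
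This proves the coverage statement.

{\it Upper bounds.} For a polynomial $\Pi=\sum\pi_kx^k$ of degree at most $n'$,
put $N(\Pi)=\sum(k+1)|\pi_k|$ and $e(\Pi)=\sup_{[0,x_0]}|G-\Pi|$. The estimator
$\widehat\theta=\rho^{-1}\sum\pi_k\widehat c_k$ and the length $|I|$ satisfy
\begin{equation}\label{up}
\begin{split}
\rho\,E|\widehat\theta-\phi(\lambda)|&\le\sigma^2e(\Pi)+s_nN(\Pi),\\
\rho\,|I|&\le2\sigma^2e(\Pi)+2\sqrt{2/\alpha}\,s_nN(\Pi).
\end{split}
\end{equation}
By Poisson summation, $G=G_0-G_1$, where
$$G_0(x)=\frac1{2\pi}\sum_{k\in\mathbb Z}x^{|k|}\cos k\vartheta,\qquad
G_1(x)=\frac1\pi\sum_{l\ne0}\frac y{y^2+(\vartheta+2\pi l)^2}.$$
Truncate $G_0$ at degree $\lceil\rho\log n/\beta_0\rceil$ to obtain $\Pi_0$. The
error on $[0,x_0]$ is $O(\rho/n)$, and $N(\Pi_0)=O(\rho^2\log^2n)$.

Termwise differentiation shows that $G_1'$ is bounded on $[\frac12,1]$. On
$(0,\frac12]$, the identity $G_1=G_0-G$ shows that $G_1$ is bounded and that
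$G_1'(x)=O(1/(x\log^2x))$. Let $m=\lfloor\log n/\log\log n\rfloor$ and
$G_2(x)=G_1(\max\{x,m^{-2}\})$. The even periodic function
$u\mapsto G_2(\sin^2(u/2))$ has Lipschitz constant $O(m/\log^2m)$. By Jackson's
theorem (DeVore and Lorentz, 1993), an even $2\pi$-periodic function with
Lipschitz constant $L$ is within $O(L/m)$ of a cosine polynomial of degree $m$.
Hence $G_2$ is within $O(\log^{-2}m)$ of an algebraic polynomial of degree $m$ on
$[0,1]$.

The difference $G_1-G_2$ vanishes for $x\ge m^{-2}$. For $x\le m^{-2}$ it equals
$G(m^{-2})-G(x)+O(m^{-2})$, and there $0\le G(x)\le1/(2\pi\log m)$. Adding a
suitable constant, we obtain a polynomial $\Pi_1$ of degree at most $m$ with
$$\sup_{[0,1]}|G_1-\Pi_1|\le\frac{1+o(1)}{4\pi\log m}.$$
Since $\Pi_1$ is bounded on $[0,1]$, so are its coefficients in the Chebyshev
basis $T_k(2x-1)$. The moduli of the coefficients of $T_k(2x-1)$ add up to
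$T_k(3)\le6^k$. Thus $N(\Pi_1)=n^{o(1)}$. For $\Pi=\Pi_0-\Pi_1$ and
$\rho=O(n^{1/6})$, we conclude that
$$e(\Pi)\le\frac{1+o(1)}{4\pi\log\log n},\qquad s_nN(\Pi)\le n^{-1/12+o(1)} .$$
The upper bounds in (a) and (b) follow from (\ref{up}).

{\it Lower bounds.} Now let $m=\lceil2\log_2n\rceil$ and
$x_*=\min(\frac12,e^{-\beta_0/\rho_0})$. Let $\Pi$ be the best uniform
approximation of degree $m$ to $G$ on $[e^{-m},x_*]$, and let $e_m$ be its error.
On this interval $0\le G\le1$, so $|\Pi|\le2$. Markov's polynomial inequality
(DeVore and Lorentz, 1993) bounds $|\Pi'|$ by $2m^2\sup|\Pi|$ divided by the length
of the interval. With $x'=(m\log m)^{-2}$, it gives
$|\Pi(x')-\Pi(e^{-m})|=O(\log^{-2}m)$. Hence
$$2e_m\ge G(x')-G(e^{-m})-O(\log^{-2}m)=\frac{1-o(1)}{2\pi\log m}.$$
By the Hahn-Banach and Riesz theorems, there is a signed measure of total
variation 1 on $[e^{-m},x_*]$ that annihilates polynomials of degree at most $m$
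and integrates $G$ to $e_m$. It has the form $(\mu_1-\mu_0)/2$, where $\mu_0$ and
$\mu_1$ are probability measures. The members of $\cal O$ given by $\sigma^2\mu_0$
and $\sigma^2\mu_1$ have values of $\phi(\lambda)$ that differ by
$2\sigma^2e_m/\rho\ge\{1-o(1)\}L_n$.

Their sampled covariances agree up to lag $m$, and differ by at most
$\sigma^22^{-m}$ at all other lags. Since $\sum_kx^{|k|}e^{iku}\ge1/3$ for
$0\le x\le1/2$, the eigenvalues of both covariance matrices are at least
$\sigma^2/3$. So $\|H\|_{HS}\le3n2^{-m}\le3/n$, and $d_{TV}\to0$ by (\ref{tv}).
The lower bound in (b) follows from (\ref{two}). For any estimator, the sum of the
two risks is at least $1-d_{TV}$ times the difference of the two target values.
This gives the lower bound in (a).

{\it Finite superpositions.} Let $\rho$ be fixed, and let $\mu$ have atoms
$\xi_1,\ldots,\xi_J\in(0,x_0]$. Let $\Pi$ be the polynomial of degree less than
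$2J$ that matches $G$ and $G'$ at these points. The function $G$ is smooth near
each atom and bounded on $[0,x_0]$. So for a large constant $c$,
$$|G-\Pi|\le Q\quad\mbox{on }[0,x_0],\qquad Q(x)=c\prod_{j=1}^J(x-\xi_j)^2 .$$
Both $G-\Pi$ and $Q$ vanish on the support of $\mu$. Therefore every $\mu'$
satisfying (\ref{mom}) obeys, once $n'\ge2J$,
$$\Big|\int G\,d(\mu'-\mu)\Big|\le\Big|\int\Pi\,d(\mu'-\mu)\Big|+\int Q\,d(\mu'-\mu)
\le c'\Big\{s_n+\sum_{k=0}^{2J}|\widehat c_k-C(k/\rho)|\Big\},$$
where $c'$ does not depend on $n$ or $\mu'$. The right hand side has expectation
$O(n^{-1/2})$, which proves (c).\hfill$\Box$

\section*{References}
\begin{description}
\item {\sc Berg, S.} and {\sc Song, H.} (2023). Efficient shape-constrained
inference for the autocovariance sequence from a reversible Markov chain.
{\it Ann. Statist.} 51, 2440--2470.

\item {\sc Brockwell, P.~J., Ferrazzano, V.} and {\sc Kl\"uppelberg, C.} (2013).
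High-frequency sampling and kernel estimation for continuous-time moving average
processes. {\it J. Time Series Anal.} 34, 385--404.

\item {\sc Cai, T.~T.} and {\sc Low, M.~G.} (2011). Testing composite hypotheses,
Hermite polynomials and optimal estimation of a nonsmooth functional.
{\it Ann. Statist.} 39, 1012--1041.

\item {\sc Cai, T.~T., Low, M.~G.} and {\sc Xia, Y.} (2013). Adaptive confidence
intervals for regression functions under shape constraints. {\it Ann. Statist.}
41, 722--750.

\item {\sc DeVore, R.~A.} and {\sc Lorentz, G.~G.} (1993). {\it Constructive
Approximation}. Berlin: Springer-Verlag.

\item {\sc Donoho, D.~L.} (1988). One-sided inference about functionals of a
density. {\it Ann. Statist.} 16, 1390--1420.

\item {\sc D\"umbgen, L.} (2003). Optimal confidence bands for shape-restricted
curves. {\it Bernoulli} 9, 423--449.

\item {\sc Hansen, L.~P.} and {\sc Scheinkman, J.~A.} (1995). Back to the future:
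generating moment implications for continuous-time Markov processes.
{\it Econometrica} 63, 767--804.

\item {\sc Imbens, G.~W.} and {\sc Manski, C.~F.} (2004). Confidence intervals for
partially identified parameters. {\it Econometrica} 72, 1845--1857.

\item {\sc Karlin, S.} and {\sc Studden, W.~J.} (1966). {\it Tchebycheff Systems:
With Applications in Analysis and Statistics}. New York: Interscience.

\item {\sc Kartsioukas, R., Stoev, S.} and {\sc Hsing, T.} (2023). Spectral density
estimation of function-valued spatial processes. arXiv:2302.02247.

\item {\sc Kirchner, J.~W.} (2005). Aliasing in $1/f^\alpha$ noise spectra:
origins, consequences, and remedies. {\it Phys. Rev. E} 71, 066110.

\item {\sc Lepski, O., Nemirovski, A.} and {\sc Spokoiny, V.} (1999). On estimation
of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}
113, 221--253.

\item {\sc Low, M.~G.} (1997). On nonparametric confidence intervals.
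{\it Ann. Statist.} 25, 2547--2554.

\item {\sc Masry, E.} (1978). Poisson sampling and spectral estimation of
continuous-time processes. {\it IEEE Trans. Inf. Theor.} 24, 173--183.

\item {\sc Nason, G.~P., Powell, B., Elliott, D.} and {\sc Smith, P.~A.} (2017).
Should we sample a time series more frequently? Decision support via multirate
spectrum estimation. {\it J. Roy. Statist. Soc. Ser. A} 180, 353--407.

\item {\sc Press, W.~H., Teukolsky, S.~A., Vetterling, W.~T.} and
{\sc Flannery, B.~P.} (1992). {\it Numerical Recipes in C}, 2nd ed. Cambridge:
Cambridge University Press.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010a). Consistent estimation of
non-bandlimited spectral density from uniformly spaced samples. {\it IEEE Trans.
Inf. Theor.} 56; arXiv:0906.5045.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010b). Asymptotic distribution
of a consistent cross-spectrum estimator based on uniformly spaced samples of a
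non-bandlimited process. arXiv:1006.1575.

\item {\sc Yang, S.} and {\sc Zhu, Z.} (2015). Semiparametric estimation of
spectral density function for irregular spatial data. arXiv:1508.06886.
\end{description}

\end{document}
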